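\documentclass[review]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\def\qed{\hfill $\blacksquare$}
\def\Q{{\mathcal Q}}
\def\F{{\mathcal F}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\begin{document}
\begin{frontmatter}
\title{On the Size of $q$-ary Feedback Codes with Limited Magnitude and the Number of Feedback Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deppe and Lebedev showed that, with noiseless feedback, the Hamming bound gives the optimal rate for $(r+1)$-regular channel graphs with two non-confusable symbols. These include the $q$-ary wraparound channels of magnitude $r\le q/2-1$. For the same graphs we show that the maximal code size is within a constant factor of the Hamming bound, for every length $n$ and every number of errors. For this, $\log^*n$ feedback rounds suffice. At every error fraction $0<\tau<r/(r+1)$, at least $\frac12\log^*n-O(1)$ rounds are necessary. For these wraparound channels we then study the ratio of the maximal code size to the Hamming bound. If $r+1$ does not divide $q$, the largest error fraction at which it tends to $1$ is $\tau^*=\frac rq\lfloor\frac q{r+1}\rfloor$. For $q\ge(2r+2)^{12}$ and $\tau>0$, it tends to $1$ if and only if $\tau\le\tau^*$ or $r+1$ divides $q$, and we find its limit for all $\tau$ outside an interval of length $O_r(q^{-2})$.
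\end{abstract}
\end{frontmatter}

\section{Introduction}
In multilevel memories a stored symbol usually drifts in one direction and by a small amount. A standard model is the wraparound channel of magnitude $r$, in which an error adds one of $1,\dots,r$ to a symbol modulo $q$. More generally, the possible errors may be given by an $(r+1)$-regular bipartite graph. We ask for the largest number $M(n,t)$ of messages that can be sent with $n$ symbols, at most $t$ errors and noiseless feedback.

Shannon \cite{S56} found the optimal rate when the number of errors is unrestricted. For $t=\tau n$, the binary case was solved by Berlekamp \cite{B68} and Zigangirov \cite{Z76}, and arbitrary $q$-ary errors were studied in \cite{ADL}. Deppe and Lebedev \cite{DL} proved that the Hamming bound $H(n,t)$ gives the optimal rate for regular graphs with two non-confusable symbols, and in particular for wraparound channels with $r\le q/2-1$. Their algorithm works in $O(\log n)$ stages. Their theorem determines $M(n,t)$ up to a factor $q^{o(n)}$.

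For fixed $t$ much more is known. By a theorem of Dumitriu and Spencer \cite{DS}, one can send $(1-o(1))H(n,t)$ messages with a single round of feedback (see also Bassalygo \cite{Ba05}). We call codes of this size asymptotically perfect. For linearly many arbitrary symbol errors, limited feedback is studied in \cite{GGZ,JMZBJ,RJLP}, in terms of rates and of the largest correctable error fraction.

We sharpen the theorem of \cite{DL} in two ways. First, for all of its channels, we replace the factor $q^{o(n)}$ by a constant. For $0<\tau<r/(r+1)$ the number of feedback rounds needed for this is $\Theta(\log^*n)$, in contrast to the single round for fixed $t$. Second, for its wraparound channels, we study the limit of $M(n,t)/H(n,t)$. If $r+1$ does not divide $q$, then asymptotically perfect codes exist at
\[
\tau^*=\frac rq\Big\lfloor\frac q{r+1}\Big\rfloor
\]
and at no larger error fraction. This threshold is not visible in the rate. For $q\ge(2r+2)^{12}$ we find all $\tau>0$ that admit asymptotically perfect codes, and we compute the limit outside one short interval.

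Section~2 contains the definitions and the result of \cite{DL}. In Section~3 we bound the loss caused by allowing only $k$ feedback rounds. Section~4 reduces the construction of asymptotically optimal codes to a problem about the last few symbols. We treat this problem for wraparound channels in Section~5, and Section~6 lists what remains open.

\section{Feedback codes and their states}
Let $\Q=\{0,\dots,q-1\}$, $r\ge1$ and $s=r+1$. As in \cite{DL}, $\Gamma_r(q)$ is the set of $s$-regular channel graphs. Thus every symbol can be received correctly, can be changed into exactly $r$ other symbols, and can arise from exactly $r$ other symbols. Let $\alpha$ be the largest number of inputs whose sets of possible outputs are pairwise disjoint. \emph{Throughout, the channel is a fixed graph in $\Gamma_r(q)$ with $\alpha\ge2$.} Hence $q\ge\alpha s\ge2s$. The condition holds whenever $q>r^2+r+1$. For the wraparound channel $\alpha=\lfloor q/s\rfloor$, so the condition means $r\le q/2-1$.

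\begin{Definition}
In a feedback round the sender learns all symbols received so far. The time of the next round and the symbols sent until then are functions of the message and of what the sender has learned. An algorithm of length $n$ is successful if the received word determines the message whenever at most $t$ errors occur. We write $M_k(n,t)$ for the largest number of messages of a successful algorithm that never uses more than $k$ rounds, and $M(n,t)=M_n(n,t)$.
\end{Definition}

Number the wrong outputs of each input by $1,\dots,r$, so that an error pattern is a word in $\{0,\dots,r\}^n$. For a given message, different patterns give different received words. Therefore
\[
M(n,t)\le H(n,t):=\frac{q^n}{V(n,t)},\qquad V(n,t)=\sum_{0\le i\le t}\binom nir^i.
\]
The main result of \cite{DL} is that $\log M(n,t)=\log H(n,t)-o(n)$ for $t=\tau n$. In other words, with the binary entropy $h$, the capacity error function is $1-h(\tau)\log_q2-\tau\log_qr$ for $\tau\le r/s$, and $1-\log_qs$ for $\tau\ge r/s$. Logarithms without a base are binary.

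We use Berlekamp's method of states and weights \cite{B68}. The \emph{height} $j$ is the number of symbols still to be sent. A message is a \emph{candidate of level} $e\ge0$ if the word received so far arises from it with exactly $t-e$ errors. Candidates of level at least $j$ all behave alike and are called \emph{full}. The \emph{state} is $X=(X_0,\dots,X_j)$, where $X_e$ counts the candidates of level at least $e$. We put $x_e=X_e-X_{e+1}$ for $e<j$. A state is \emph{winning} if the transmission can be completed successfully with feedback after every symbol. If $Y$ is winning and $X\le Y$ in every coordinate, then $X$ is winning, because its candidates can be mapped injectively to those of $Y$ without lowering a level.

For a function $U$ on $\Q$, let $|U|$ be the sum of its values, and let $(JU)(y)$ be the sum of $U(x)$ over the $r$ symbols $x\ne y$ that can be changed into $y$. A \emph{move} consists of integer functions $U_0\ge\dots\ge U_j\ge0$ with $|U_e|=X_e$. Here $U_e(x)$ counts the candidates of level at least $e$ for which $x$ is sent next. If $y$ is received, the new state is
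\begin{equation}\label{move}
X^y_e=U_e(y)+(JU_{e+1})(y),\qquad 0\le e<j.
\end{equation}
Define the weights
\[
W_e(X)=\sum_{i=0}^{j-e}\binom{j-e}ir^iX_{e+i}.
\]
By (\ref{move}) and Pascal's rule, for $e<j$,
\begin{equation}\label{cons}
\sum_yX^y_e=X_e+rX_{e+1},\qquad \sum_yW_e(X^y)=W_e(X).
\end{equation}
The \emph{even move} is $U_e(y)=\lceil(X_e-y)/q\rceil$. It satisfies
\begin{equation}\label{even}
\big|X^y_e-(X_e+rX_{e+1})/q\big|<s.
\end{equation}
Candidates of level $0$, Spencer's ``pennies'' \cite{Sp92}, can fill any gap.

\begin{Lemma}\label{penny}
A state of height $j\ge1$ is winning if and only if $W_0(X)\le q^j$ and the state without its candidates of level $0$ is winning. For $j=1$ this means $X_0+rX_1\le q$ and $X_1\le\alpha$.
\end{Lemma}
{\bf Proof:} The weight $W_0(X)$ counts the pairs of a candidate and an error pattern that it can still suffer. These pairs must give distinct words of length $j$. Conversely, take an algorithm for the candidates of positive level. It leaves at least $x_0$ words unused, and we assign one of them to each candidate of level $0$.\qed

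For any algorithm with $M$ messages, the mean of $X_e$ over all $q^{n-j}$ words at height $j$ is
\[
\mu_e(j)=M\,V(n-j,t-e)\,q^{j-n}.
\]
In all limits below, $n\to\infty$ and $t/n\to\tau\in(0,1]$. We put
\[
\gamma=\min\{q\tau/r,\ q/s\},\qquad\beta=q-r\gamma,\qquad g=\beta-\gamma=q-s\gamma\ge0.
\]
Note that $\beta\ge q/s$.

\begin{Lemma}\label{mean}
For fixed $0\le e\le j$ we have $\mu_e(j)=\big(\gamma^e\beta^{j-e}+o(1)\big)M/H(n,t)$.
\end{Lemma}
{\bf Proof:} For each $\eta>0$, the terms $\binom nir^i$ increase geometrically for $i\le(r/s-\eta)n$ and decrease geometrically for $i\ge(r/s+\eta)n$. So a uniformly random pattern with at most $t$ errors has on average $(r\gamma/q+o(1))n$ errors. Its last position is in error with probability $rV(n-1,t-1)/V(n,t)$ and correct with probability $V(n-1,t)/V(n,t)$. Hence
\[
qV(n-1,t-1)/V(n,t)\to\gamma,\qquad qV(n-1,t)/V(n,t)\to\beta.
\]
Apply the first relation $e$ times and the second $j-e$ times.\qed

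\section{An algorithm with few feedback rounds}
Let $\lg x=\max\{1,\log x\}$, let $\lg^{(k)}$ be its $k$th iterate, and let $\log^*n$ be the least $k$ with $\lg^{(k)}n=1$. The algorithm combines random list codes \cite{E91} with Ahlswede's idea of repeated list reduction \cite{A73}. We have to control all levels at once and lose only a factor close to $1$.

\begin{Lemma}\label{batch}
There is $R_0=R_0(q)>64$ such that the following holds for $R\ge R_0$. Put $n_0=n$, and $n_{i+1}=\lceil6\log n_i\rceil$ as long as $n_i\ge R$. Then $n_i\le64\lg^{(i)}n$. For every $M$ the sender can ensure, with feedback only at the heights $n_1,n_2,\dots$, that the state at height $n_i$ satisfies
\[
X_e\le\exp(2/R)\,\mu_e(n_i)+2^{n_i/2},\qquad0\le e\le n_i.
\]
\end{Lemma}
{\bf Proof:} The first claim follows from $6\log(64x)+1\le64\lg x$. Suppose that $X_e\le\lambda\mu_e(N)+2^{N/2}$ for all $e$ at height $N=n_i\ge R$. For $i=0$ this holds with $\lambda=1$. Put $N'=n_{i+1}$ and $\ell=N-N'$. For large $R_0$ we have $\ell\ge N/2$.

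Give the candidates independent uniformly random words of length $\ell$. For a fixed received word and $e\le N'$, the new count $X'_e$ is a sum of independent indicators. By Vandermonde's identity and $s/q\le\frac12$, its mean is
\[
\nu=q^{-\ell}\sum_u\binom\ell ur^uX_{e+u}\le\lambda\mu_e(N')+(s/q)^\ell2^{N/2}\le\lambda\mu_e(N')+1.
\]
We have $\mathbb E(1+1/N)^{X'_e}\le\exp(\nu/N)$ and $\ln(1+1/N)\ge1/(N+1)$. So Markov's inequality gives
\[
\Pr\{X'_e\ge(1+1/N)(\nu+N^3/4)\}\le\exp(-N^2/4).
\]
There are at most $(N+1)q^N$ such events, so for large $R_0$ some choice of words avoids them all. For this choice
\[
X'_e\le(1+1/N)\lambda\mu_e(N')+N^3,
\]
and $N^3\le2^{N'/2}$. Since the heights at least halve, the product of the factors $1+1/N$ is at most $\exp(2/R)$.\qed

For the converse, fix a successful algorithm with $M$ messages and put $\rho=\log(H(n,t)/M)\ge0$. A \emph{run} is a message together with a pattern of at most $t$ errors. There are $2^{-\rho}q^n$ runs. The \emph{window} $(N,j)$ consists of the positions $n-N+1,\dots,n-j$. A run is \emph{blind} in the window if no feedback round takes place between two of these positions.

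We show that few runs are blind in a long window. The step in which the received word is moved towards common errors is taken from the proof by Guruswami and Narayanan \cite{GN} of Blinovsky's bound on list sizes \cite{Bl86}.

\begin{Lemma}\label{blind}
Let $\delta>0$ and $\delta\le t/n\le r/s-\delta$. If $A$ is sufficiently large in terms of $q$ and $\delta$, and $(\rho+1)2^{Aq^j}\le N\le n$, then at most a fraction $A/N$ of the runs is blind in the window $(N,j)$.
\end{Lemma}
{\bf Proof:} For $1\le u\le(r/s-\delta/4)\ell$ we have
\begin{equation}\label{ratio}
\frac{\binom\ell ur^u}{\binom\ell{u-1}r^{u-1}}\ge1+\frac{r\ell-su}u\ge1+\frac\delta2.
\end{equation}
Let a uniformly random run have $t-d$ errors, and let $e$ be its level at height $N$. By (\ref{ratio}) with $\ell=n$, the moment $\mathbb Ed^2$ is bounded in terms of $\delta$. Given $d$, the number $e-d$ is hypergeometric, with mean $(t-d)N/n$ and variance at most $N$. Hence $\mathbb E(e-tN/n)^2\le\mathbb Ed^2+N$. By Chebyshev's inequality, all but a fraction $(A-1)/N$ of the runs satisfy
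\begin{equation}\label{typ}
\delta N/2\le e\le(r/s-\delta/2)N.
\end{equation}

Put
\[
\ell=N-j,\quad L=q^j+1,\quad p=\frac\delta{4q},\quad K=\lceil L/p\rceil,\quad f=\lfloor Np^L\rfloor.
\]
For large $A$ we have $j,f\le\delta N/8$, so (\ref{typ}) implies $e+f\le(r/s-\delta/4)\ell$. Fix the first $n-N$ received symbols and a level $e$ satisfying (\ref{typ}). For each candidate it is now decided whether its runs are blind. Let $\mathcal S$ be the set of blind candidates of level $e$. Each of them sends a fixed word in the window.

We claim that no $y\in\Q^\ell$ arises with exactly $e+f$ errors from $K$ members of $\mathcal S$. Suppose that some $y$ does. Record each error as a pair (position, sent symbol). On average, each of the $q\ell$ possible pairs belongs to at least $2pK$ of the $K$ members. A pair belonging to $\nu$ members is common to a random $L$-subset with probability at least $(\max\{\nu-L,0\}/K)^L$. By convexity, some $L$ members have at least $q\ell p^L\ge f$ common pairs. In $f$ of these positions, replace the symbol of $y$ by the common sent symbol. If the new word is received, there are $L>q^j$ candidates at height $j$. This is impossible, and the claim follows.

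Thus $|\mathcal S|\binom\ell{e+f}r^{e+f}\le Kq^\ell$. By (\ref{ratio}), the number of runs continuing from $\mathcal S$ is
\[
|\mathcal S|V(N,e)\le|\mathcal S|q^jN\binom\ell er^e\le KNq^N(1+\delta/2)^{-f}.
\]
Sum over $e$ and over the received symbols. The blind runs satisfying (\ref{typ}) form a fraction at most $2^\rho KN^2(1+\delta/2)^{-f}$ of all runs. For large $A$ we have $K\le N$ and $p^{-L}\le2^{Aq^j/2}$. The latter gives $Np^L\ge\max\{(\rho+1)2^{A/2},\sqrt N\}$, and hence $f\log(1+\delta/2)\ge\rho+4\log N$. So this fraction is at most $1/N$.\qed

These two lemmas give our first theorem.

\begin{Theorem}\label{rounds}
Consider a channel in $\Gamma_r(q)$ with $\alpha\ge2$, and let $n\ge1$, $0\le t\le n$ and $k\ge0$.
\begin{itemize}
\item[(a)] There is $C=C(q)$ such that
\[
\log\frac{H(n,t)}{M_k(n,t)}\le C\lg^{(k)}n.
\]
In particular, $\log^*n$ rounds suffice to send $2^{-C}H(n,t)$ messages.
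\item[(b)] For $\delta>0$ there is $c=c(q,\delta)>0$ such that, if $\delta\le t/n\le r/s-\delta$, then
\[
\log\frac{H(n,t)}{M_k(n,t)}\ge c\lg^{(2k)}n-1.
\]
In this range, sending a fixed positive fraction of $H(n,t)$ messages requires $\frac12\log^*n-O(1)$ rounds.
\end{itemize}
\end{Theorem}
{\bf Proof:} (a) We may assume $n\ge2$. Apply Lemma~\ref{batch} with $R=R_0$, and stop at the first $i$ with $i=k$ or $n_i<R_0$. Then $N=n_i$ satisfies $2\le N\le R_0\lg^{(k)}n$. For $M=\lfloor q^{-N}H(n,t)\rfloor$ we have $\mu_0(N)\le1$, so at most $2+2^{N/2}\le2^N$ candidates remain. The sender transmits the index of the message among them, using two non-confusable symbols. Thus $M_k(n,t)\ge\max\{1,M\}\ge\frac12q^{-N}H(n,t)$.

(b) Take an optimal algorithm with $k$ rounds. Put $N_0=0$ and $N_{i+1}=\lceil(\rho+1)2^{Aq^{N_i}}\rceil$. For large $A$ we have $\sum_{i\ge1}A/N_i<1$. If $N_{k+1}\le n$, then by Lemma~\ref{blind} some run has a round inside each of the $k+1$ disjoint windows $(N_{i+1},N_i)$, $0\le i\le k$. Hence $n<N_{k+1}$.

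Let $z_1=A'(\rho+1)$ and $z_{i+1}=2^{2^{z_i}}$, where $A'$ is large in terms of $A$ and $q$. Then $2N_i\log q\le z_i$ for all $i\ge1$. This is clear for $i=1$, and inductively
\[
2N_{i+1}\log q\le4(\log q)\,z_i\,2^{A2^{z_i/2}}\le z_{i+1}.
\]
So $n\le z_{k+1}$, which gives $\lg^{(2k)}n\le A'(\rho+1)$.\qed

The case $k=1$ of (a) already contains the theorem of \cite{DL}, with $O(\log n)$ in place of $o(n)$.

\section{Asymptotically perfect algorithms}
From now on let $\sigma=2s$ and $B=3s$.

\begin{Definition}
A number $\kappa>0$ is reachable at $\tau$ if for every $0<\lambda<\kappa$ there is a height $j$ at which the state $Y_e=\lfloor\lambda\gamma^e\beta^{j-e}+B\rfloor$, $0\le e\le j$, is winning.
\end{Definition}

\begin{Lemma}\label{transfer}
Let $\kappa$ be reachable and $0<\varepsilon<\kappa$. There is a constant $R$ such that $M_{\log^*n+R}(n,t)\ge(\kappa-\varepsilon)H(n,t)$ for all large $n$.
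\end{Lemma}
{\bf Proof:} Take $\lambda=\kappa-\varepsilon/2$, a corresponding $j$, and $M=\lceil(\kappa-\varepsilon)H(n,t)\rceil$. Note that $H(n,t)\ge2^n$. Choose an integer $R\ge R_0$ with $\exp(2/R)(\kappa-\varepsilon)<\lambda$ and $6\log R\ge2j$. With at most $\log^*n$ rounds, Lemma~\ref{batch} leads to a height $N$ with $2j\le N<R$.

Continue with even moves. By (\ref{even}), each of them replaces the additive term $E$ in the bound of Lemma~\ref{batch} by at most $E/2+s$. At height $j$ we therefore have $X_e\le\exp(2/R)\mu_e(j)+2s+1$. By Lemma~\ref{mean}, $X\le Y$ for large $n$, so $X$ is winning.\qed

Next we absorb the rounding errors in the lowest $m$ levels. For $m=1$ this is Spencer's way of balancing the weight with pennies \cite{Sp92}. Near the threshold we must balance several weights at once.

Given $m\ge1$ and $\kappa>0$, let $\F_j$, for $j\ge m$, be the set of integer vectors $(X_0,\dots,X_j)$ with $X_m\ge\dots\ge X_j\ge0$ and
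\[
|W_e(X)-\kappa\gamma^eq^{j-e}|<1\quad(e<m),\qquad|X_e-\kappa\gamma^e\beta^{j-e}|\le B\quad(e\ge m).
\]
For $X\in\F_j$ put $\xi_e=X_e-\kappa\gamma^e\beta^{j-e}$. Since $\beta+r\gamma=q$, we have $|W_e(\xi)|\le Bs^{j-e}$ for every $e$. Binomial inversion gives $\xi_e=\sum_i\binom{j-e}i(-r)^iW_{e+i}(\xi)$, and so
\begin{equation}\label{err}
|X_e-\kappa\gamma^e\beta^{j-e}|\le B\sigma^{j-e},\qquad0\le e\le j.
\end{equation}

\begin{Lemma}\label{descent}
Suppose that $\beta>\sigma$ and $\kappa g\gamma^{m-1}\ge\sigma^{m+4}$. If every state that belongs to $\F_m$ is winning, then $\kappa$ is reachable.
\end{Lemma}
{\bf Proof:} Let $j>m$ and $X\in\F_j$. For $e\ge m$ define $U_e$ as in the even move. By (\ref{move}), $W_e(X^y)$ is $U_e(y)$ plus an integer depending only on $U_{e+1},\dots,U_j$. So we can choose integer functions $U_{m-1},\dots,U_0$, in this order, such that
\[
W_e(X^y)=\lceil(W_e(X)-y)/q\rceil,\qquad e<m.
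\]
Summing over $y$ and using (\ref{cons}), we get $|U_e|=X_e$ by downward induction.

Every $X^y$ lies in $\F_{j-1}$. For $e\ge m$ this follows from (\ref{even}) and $B/2+s\le B$. For $e<m$, the integer $W_e(X)$ lies between the floor and the ceiling of $\kappa\gamma^eq^{j-e}$. Hence $W_e(X^y)$ lies between those of $\kappa\gamma^eq^{j-1-e}$.

We check that $U_e\ge U_{e+1}$ for $e<m$. From $U_e(y)=X_e^y-(JU_{e+1})(y)$ and (\ref{err}) for $X^y$, downward induction gives
\[
|U_e(y)-\kappa\gamma^e\beta^{j-e}/q|\le B\sigma^{j-e},\qquad e\le m.
\]
Since $\beta\ge\max\{\gamma,q/s,\sigma\}$, it follows that
\[
U_e(y)-U_{e+1}(y)\ge\frac{\kappa g\gamma^{m-1}\beta^{j-m}}q-2B\sigma^j\ge\frac{\sigma^{j+3}}s-2B\sigma^j\ge0.
\]
Thus $X$ and all $X^y$ are states, and $U$ is a move. By induction on $j$, every member of $\F_j$ is winning.

Finally, define $X\in\F_j$ by $X_e=\lfloor\kappa\gamma^e\beta^{j-e}+B\rfloor$ for $e\ge m$ and $W_e(X)=\lfloor\kappa\gamma^eq^{j-e}\rfloor$ for $e<m$. Let $\lambda<\kappa$. By (\ref{err}) and $\beta>\sigma$, we have $X\ge Y$ for large $j$.\qed

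The upper bound in the next theorem is an analogue of Berlekamp's translation bound \cite{B68}.

\begin{Theorem}\label{regular}
Consider a channel in $\Gamma_r(q)$ with $\alpha\ge2$, and let $t/n\to\tau\in(0,1]$. Then
\[
\limsup M(n,t)/H(n,t)\le\min\{1,\alpha/\gamma\}.
\]
If $\gamma\le\alpha-2\sigma^4$, then $M(n,t)/H(n,t)\to1$.
\end{Theorem}
{\bf Proof:} A successful algorithm has $X_1\le\alpha$ at height $1$. Hence $\mu_1(1)\le\alpha$, and Lemma~\ref{mean} gives the upper bound.

If $\gamma\le\alpha-2\sigma^4$, then $\beta\ge g\ge\sigma^5$. Take $m=1$ and $\kappa=1$. A state in $\F_1$ has $W_0=q$ and $X_1\le\gamma+B\le\alpha$, so it is winning by Lemma~\ref{penny}. Now apply Lemmas~\ref{descent} and~\ref{transfer}.\qed

\section{Algorithms for wraparound channels}
We now consider the wraparound channel and write $q=s\alpha+b$ with $0\le b\le r$. We identify a function $U$ on $\Q$ with $\sum_xU(x)z^x\in\mathbb Z[z]/(z^q-1)$. Inequalities are meant coefficientwise. The operator $J$ is multiplication by $z+\dots+z^r$. Put
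\[
P_d(u)=\sum_{0\le i<u}z^{di},\qquad I=1+J,\qquad\Omega=P_1(q).
\]
Then $U\Omega=|U|\Omega$, $IP_s(u)=P_1(su)$ and $JP_r(u)=zP_1(ru)$. For integral $\gamma$ there is an algorithm without any rounding.

\begin{Lemma}\label{conv}
If $\gamma$ is an integer with $1\le\gamma\le\alpha$, then the state $X_e=\gamma^e\beta^{j-e}$ is winning for every $j$.
\end{Lemma}
{\bf Proof:} Let $T=P_s(\gamma)$ and $S=\Omega-JT$. Since $IT\le\Omega$, we have $S\ge T\ge0$. Also $|T|=\gamma$ and $|S|=\beta$. Hence $U_e=T^eS^{j-e}$ is a move, and
\[
U_e+JU_{e+1}=T^eS^{j-1-e}\,\Omega=\gamma^e\beta^{j-1-e}\,\Omega.
\]
So every output leads to the state of the same form at height $j-1$. At height $0$ one candidate is left.\qed

For other values of $\gamma$ we need one lemma for $b\ge1$ and one for $b=0$.

\begin{Lemma}\label{two}
Let $q\ge\sigma^{12}$ and $b\ge1$. Let $X$ be a state of height $2$ with $W_0(X)\le q^2$, and put $D=\alpha q-W_1(X)$. If $0\le D\le\sigma^5q$ and $\sigma^2\le x_1-D\le\alpha b+\sigma^2$, then $X$ is winning.
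\end{Lemma}
{\bf Proof:} Put $v=\lfloor D/s\rfloor$, $v'=\max\{v-1,0\}$ and $w=x_1+D-sv-sv'$. Since $x_1+D=\alpha q-sX_2$, we have $w\equiv\alpha b\pmod s$. Let $a\in\{0,\dots,r\}$ be the residue of $\alpha$ modulo $s$. From $x_1-D\le w\le x_1-D+3s$ and $q/r-\alpha\ge q/s^2$ we get $ba\le w\le b(q/r-s)$. So we can write $w=w_1+\dots+w_b$, where $w_i=a+sc_i\le q/r$ with integers $c_i\ge0$. Define
\[
d=P_1(sv),\qquad u=P_1(sv')+\sum_{i=1}^bz^{-i}P_r(w_i).
\]
Then $|u|=x_1+D-sv\ge x_1$. Since $JP_r(w_i)\le\Omega$ and $JP_1(sv')\le rd$, we also have $Ju\le b\Omega+rd$.

Next we solve $IU_2=\alpha\Omega-u-d$. From $lr=(l-1)s+(s-l)$ we obtain $P_r(s)=IG$, where
\[
G=1+(z-1)\sum_{l=1}^rz^{s-l}P_s(l-1).
\]
The absolute values of the coefficients of $G$ add up to at most $s^2$. Moreover,
\[
P_r(w_i)=P_r(a)+z^{ra}P_{rs}(c_i)IG,\qquad\sum_{i=1}^bz^{-i}=\Omega-IP_s(\alpha).
\]
Therefore a solution is
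\[
U_2=\lfloor\alpha/s\rfloor\Omega+P_s(\alpha)P_r(a)-G\sum_{i=1}^bz^{ra-i}P_{rs}(c_i)-P_s(v)-P_s(v').
\]
Here $P_{rs}(c_i)\le\Omega$ and $P_s(v')\le P_s(v)\le\sigma^5\Omega$. So all coefficients of $U_2$ are at least $\lfloor\alpha/s\rfloor-s^3-2\sigma^5\ge0$. Also $s|U_2|=\alpha q-x_1-D=sX_2$.

Make the move with this $U_2$ and $U_0=U_1=U_2+u$. Then $X_1^y=\alpha-d(y)\le\alpha$ and
\[
X_0^y+rX_1^y=(Ju)(y)+s(\alpha-d(y))\le b+s\alpha=q.
\]
By Lemma~\ref{penny} all successors are winning. Since $|u|\ge x_1$, the state $X$ without its candidates of level $0$ is winning. By Lemma~\ref{penny}, so is $X$.\qed

\begin{Lemma}\label{div}
Let $b=0$ and $p=\lfloor\alpha/s^2\rfloor\ge1$. A state of height $j\ge1$ with $W_0(X)\le q^j$ is winning if $x_1,\dots,x_{j-1}$ are multiples of $s^j$ with sum at most $s^j\alpha p^{j-1}$.
\end{Lemma}
{\bf Proof:} For $j=1$ we have $sX_1\le q$, and Lemma~\ref{penny} applies. Let $j\ge2$. By Lemma~\ref{penny} we may assume $x_0=0$. Then $s^j$ divides $W_0(X)$, so after adding full candidates we may assume $W_0(X)=q^j$.

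For $1\le e<j$ choose integer functions $\psi_e\ge0$, supported on the $\alpha$ multiples of $s$, with $|\psi_e|=x_e/s^j$ and $\sum_e\psi_e\le p^{j-1}\Omega$. Distribute the candidates of level $e$ according to $u_e=s^{j-1}I\psi_e$. Their contribution to $W_0(X^y)$ is $s^{j-1}(Id)(y)$, where
\[
d=\sum_e\big(V(j-1,e)\psi_e+V(j-1,e-1)J\psi_e\big)\le(sp)^{j-1}\Omega\le\lfloor\alpha^{j-1}/s\rfloor\Omega.
\]
Take an integer function $F$ of period $s$ with $IF=\alpha^{j-1}\Omega$ and $F\ge\lfloor\alpha^{j-1}/s\rfloor\Omega$. Distribute full candidates according to $F-d\ge0$. Then $W_0(X^y)=q^{j-1}$ for every $y$. By (\ref{cons}), we have used exactly $X_j$ full candidates.

For $1\le e<j-1$, the state $X^y$ has $(u_e+Ju_{e+1})(y)$ candidates of level $e$. These numbers are multiples of $s^{j-1}$ with sum at most $s^jp^{j-1}\le s^{j-1}\alpha p^{j-2}$. So $X^y$ is winning by induction.\qed

For large error fractions we use Shannon's method \cite{S56} with exact rounding. Put
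\[
Z_0=1,\qquad Z_{j+1}=\lfloor qZ_j/s\rfloor,\qquad\zeta=\lim_{j\to\infty}Z_j(s/q)^j.
\]
The sequence $Z_j(s/q)^j$ is non-increasing, while $(Z_j-\frac r{q-s})(s/q)^j$ is non-decreasing. Hence $\zeta\ge1-\frac r{q-s}>0$.

\begin{Theorem}\label{wrap}
Consider the wraparound channel with $1\le r\le q/2-1$. Let $\tau^*=\frac rq\lfloor\frac q{r+1}\rfloor$ and $t/n\to\tau\in(0,1]$.
\begin{itemize}
\item[(a)] If $\tau=ri/q$ for an integer $2\le i\le\lfloor\frac q{r+1}\rfloor$, in particular if $\tau=\tau^*$, then $M(n,t)/H(n,t)\to1$. If $r+1\nmid q$ and $\tau>\tau^*$, then $\limsup M(n,t)/H(n,t)<1$.
\item[(b)] If $\tau\ge\frac r{r+1}$, then $M(n,t)/H(n,t)\to\zeta$.
\item[(c)] If $q\ge(2r+2)^{12}$, then
\[
\lim\frac{M(n,t)}{H(n,t)}=
\begin{cases}
1&\text{if }\tau\le\tau^*\text{ or }r+1\mid q,\\[2pt]
\tau^*/\tau&\text{if }\tau^*<\tau\le\frac r{r+1}\Big(1-\frac{(2r+2)^7}{q^2}\Big).
\end{cases}
\]
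\end{itemize}
Each of these limits is attained up to any $\varepsilon>0$ with $\log^*n+O(1)$ feedback rounds, where the constant depends on $q,r,\tau$ and $\varepsilon$.
\end{Theorem}
{\bf Proof:} By Lemma~\ref{transfer}, the lower bounds and the last sentence follow once the stated limits are shown to be reachable. The upper bounds in (a) and (c) are contained in Theorem~\ref{regular}.

(a) Here $\beta\ge\gamma=i\ge2$. For $\lambda<1$ and large $j$ we have $\lambda\gamma^e\beta^{j-e}+B\le\gamma^e\beta^{j-e}$ for all $e$. So $1$ is reachable by Lemma~\ref{conv}.

(b) Here $\beta=\gamma=q/s$. By (\ref{cons}), $\sum_yX^y_{j-1}\ge sX_j$. By induction, every winning state of height $j$ has $X_j\le Z_j$. Thus $\mu_j(j)\le Z_j$, and Lemma~\ref{mean} gives the upper bound $Z_j(s/q)^j$ for every $j$.

Conversely, distribute $Z_j$ full candidates according to $P_s(Z_j)$. Since $IP_s(Z_j)=P_1(sZ_j)\le Z_{j-1}\Omega$, this state is winning by induction. For $\lambda<\zeta$ and large $j$ we have $\lambda(q/s)^j+B\le Z_j$, so $\zeta$ is reachable.

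(c) The stated limit is $\kappa=\min\{1,\alpha/\gamma\}$. By the proof of Theorem~\ref{regular} we may assume that $\theta=\max\{0,\alpha-\gamma\}<2\sigma^4$. Then $\kappa\gamma=\alpha-\theta\ge q/\sigma\ge\sigma^{11}$, and $\beta>\sigma$.

Suppose first that $b\ge1$. In both lines of (c) we have $g\ge\sigma^7/q$, so $\kappa g\gamma\ge\sigma^6$. We apply Lemma~\ref{descent} with $m=2$. A state in $\F_2$ has $W_0\le q^2$, and $D=\alpha q-W_1$ satisfies $0\le D\le\theta q+1\le\sigma^5q$. The number $x_1-D=2W_1-\alpha q-sX_2$ differs by at most $2+sB\le\sigma^2$ from
\[
2\kappa\gamma q-\alpha q-s\kappa\gamma^2=
\begin{cases}
\alpha g&\text{if }\gamma\ge\alpha,\\
\alpha b-2b\theta-s\theta^2&\text{if }\gamma<\alpha.
\end{cases}
\]
In the first case $g\le b$, and in the second $2b\theta+s\theta^2\le\sigma^{10}$. So this quantity lies in $[\sigma^6,\alpha b]$, and the state is winning by Lemma~\ref{two}.

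Now suppose that $b=0$, so $\kappa=1$. If $g=0$, then (b) applies with $\zeta=1$. Otherwise $0<g=s\theta<\sigma^5$. Let $m$ be the least positive integer with $g\gamma^{m-1}\ge\sigma^{2m+4}$. It exists because $\gamma>\sigma^2$. We have $m\ge2$, and $g\gamma^{m-1}<\alpha\sigma^{2m+2}$ by minimality.

Let $X$ be a state in $\F_m$. By (\ref{err}), $|x_e-g\gamma^e\beta^{m-1-e}|\le\sigma^{m+2}$ for $e<m$. Since $\gamma\le\beta\le2\gamma$, we get $x_0\ge\sigma^{2m}\ge ms^{2m}$ and
\[
\sum_{1\le e<m}x_e\le m2^m\alpha\sigma^{2m+2}\le\alpha\sigma^{3m+2}\le\alpha\sigma^{8(m-1)}\le\alpha\lfloor\alpha/s^2\rfloor^{m-1}.
\]
Delete the candidates of level $0$, and round $x_1,\dots,x_{m-1}$ up to multiples of $s^m$. The rounding adds at most $ms^{2m}\le x_0$ to the weight, so $W_0\le q^m$ still holds. It multiplies each $x_e$ by at most $s^m$. Hence the new state is winning by Lemma~\ref{div}, and $X$ is winning by Lemma~\ref{penny}. Lemma~\ref{descent} completes the proof.\qed

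For example, let $q=5$ and $r=1$. The ratio $M(n,t)/H(n,t)$ tends to $1$ at $\tau=2/5$ and at no larger $\tau$. For $\tau\ge1/2$ it tends to $\zeta\approx0.765$.

We have not optimized the exponent $12$ in (c). Some condition on $q$ is necessary, however.

\begin{Proposition}
For the wraparound channel with $r\ge5$ and $q=2r+2$, we have $\limsup M(n,t)/H(n,t)<1$ for all $\tau<\tau^*$ sufficiently close to $\tau^*$.
\end{Proposition}
{\bf Proof:} Call a winning state of height $j$ tight if $W_0=q^j$. A tight state of height $2$ satisfies $x_0-x_1=s(4s-sX_2-2x_1)$. We claim that $x_0>x_1$ unless $(x_0,x_1,X_2)$ is $(0,0,4)$ or $(q,q,0)$.

Suppose that $x_0\le x_1$, that is, $x_1\ge2s-sX_2/2$. Take a winning move and put $u=U_1-U_2$. Then $u(y)\le X_1^y$ and $sX_1^y+(Ju)(y)\le2s$. So $u\le2\Omega$, and $X_1^y=2$ forces $u(y-1)=\dots=u(y-r)=0$. In particular $x_1\le q$, and $u$ takes the value $2$ at most twice. For $X_2=0$ and $X_2=4$ we obtain the two exceptional states.

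For $1\le X_2\le3$ we have $\sum_yX_1^y=x_1+sX_2\ge q+sX_2/2$. So $X_1^y=2$ for at least $sX_2/2$ outputs. As $u\ne0$, it follows that $u$ vanishes in at least $sX_2/2+r-1$ places. Hence $x_1\le s+4-sX_2/2$, a contradiction. This proves the claim.

Let $\mathcal C$ be the cone generated by the vectors $(x_0,x_1,x_2)$ of the finitely many tight states of height $3$. If the upper limit is $1$ at some $\gamma<2$, then Lemma~\ref{mean} gives $g(\beta^2,\beta\gamma,\gamma^2)\in\mathcal C$. Since $\mathcal C$ is closed, it suffices to show that $(1,1,1)\notin\mathcal C$.

A winning move from a tight state leads only to tight states. Summing the claim over them gives $x_0+(r-1)x_1-rx_2\ge0$. A representation of $(1,1,1)$ can use only states with equality, and all their successors are exceptional. Suppose that such a state has a candidate of level $2$, for which $y$ is sent. Then the output $y$ leads to $(0,0,4)$, and the outputs $y+1,\dots,y+r$ lead to $(q,q,0)$. So there are at most two such $y$, and $x_2\le8$, while $x_1+rx_2\ge rq$. Thus $x_1\ge r(q-8)>x_2$ whenever $x_2>0$. No non-negative combination of such states gives $(1,1,1)$.\qed

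\section{Conclusions}
For the channels of \cite{DL}, the Hamming bound gives the order of magnitude of $M(n,t)$. For wraparound channels, the constant factor depends on the residue of $q$ modulo $r+1$. All results can be read as statements about the R\'enyi--Ulam game with restricted lies, where $k$ feedback rounds at fixed times correspond to $k+1$ batches of questions.

Several questions remain. For wraparound channels we have not determined the limit of $M(n,t)/H(n,t)$ for general $\tau$ when $q$ is small, nor in the short interval below $r/(r+1)$ omitted from Theorem~\ref{wrap}(c). The lower bound on the number of rounds does not cover $\tau\ge r/(r+1)$. In that range no feedback is needed to come within a constant factor of the Hamming bound if $r+1$ divides $q$ and $t\ge rn/(r+1)$.

The factor $2$ between our bounds on the number of rounds reflects the gap between the bounds $\Omega(\log(1/\varepsilon))$ and $O(1/\varepsilon)$ on the list size at distance $\varepsilon$ from the list decoding capacity. A polynomial lower bound on this list size is an open problem (see \cite{OL}). Finally, the words in Lemma~\ref{batch} are obtained by random choice, while the algorithm of \cite{DL} is explicit. An efficient algorithm with $O(\log^*n)$ rounds would be of interest.

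\end{document}
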